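# Amplification Is Lossless and a Fixed Budget Costs Exactly a K-Step Staircase in Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Balagopalan et al. (2026) convert any fixed-confidence algorithm with sample complexity $A\ln(1/\delta)+C$ into a fixed-budget algorithm, without knowing the instance-dependent constant $A$. Their error bound at budget $B$ is $\exp(-\Omega(B/(A\ln B)))$, whose exponential rate is zero. We determine exactly which rates a conversion can guarantee with $K$ arms. A nonincreasing rate $E(A)$ can be guaranteed on every $K$-armed model if and only if every $K$-step staircase under the graph of $E$ has area at most one. No assumption on the reward distributions is needed.

The conversion rests on a new way to amplify adaptive algorithms. With $k$ times as many samples, for large $k$, it reduces the error probability $p$ of any sufficiently long algorithm to $(cp)^{(1-\varepsilon)k}$, where $c$ depends only on $K$ and $\varepsilon$. Majority voting gives only about $p^{k/2}$.

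## 1 Introduction

In best-arm identification (BAI), a learner samples $K$ unknown distributions in order to find the one with the largest mean. In the fixed-confidence setting (FC), it is given an error probability $\delta$ and chooses when to stop. In the fixed-budget setting (FB), it is given $B$ samples and minimizes its error probability.

Balagopalan et al. (2026) connected the two settings for arbitrary structured bandits. Their reduction FC2FB starts from an FC algorithm that stops within $A\ln(1/\delta)+C$ samples with probability $1-\delta$. It produces an FB algorithm that needs more samples by a factor of order $\ln(A\ln(1/\delta))$. This factor is unbounded as $\delta\to0$, and it is the same for two arms as for a million. We therefore ask:

> *With $K$ arms, exactly which fixed-budget error rates does a fixed-confidence guarantee imply?*

The answer is geometric. For a nonincreasing function $E$, let $S_K(E)$ be the supremum of the areas of $K$-step staircases under its graph. We prove that the error bound $\exp(-BE(A)+o(B))$ can be guaranteed on every $K$-armed model if and only if
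$$S_K(E)\le1.$$
For example, suppose that $A$ is known up to a factor $\kappa$. Then the optimal overhead in sample complexity is exactly $K-(K-1)\kappa^{-1/(K-1)}$, which does not grow as $\delta\to0$.

The main difficulty is to reach the constant $1$. Our reduction runs copies of the FC algorithm on overlapping subsamples. Whenever they disagree, it keeps a unanimous group that is still spread evenly over the data. Section 3 presents this reduction, along with an efficient version for discrete and Gaussian rewards.

Section 4 uses the same construction to remove the factor of two that voting loses in amplification. Section 5 shows that the staircase condition also governs Gaussian bandits with heterogeneous noise, up to constants. Related work is discussed in Appendix A, and the remaining appendices contain the proofs.

Our characterization concerns rates as $B\to\infty$, in the worst case over models. A particular model may allow better rates.

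## 2 Preliminaries

**Structured BAI.** An instance $\nu=(\nu_1,\dots,\nu_K)$, with $K\ge2$, consists of reward distributions that have a unique arm $i^*$ of largest mean. Pulls of arm $i$ return independent samples from $\nu_i$. A model class is an arbitrary known set of instances. An algorithm is a measurable function of its rewards and an independent random seed. Its output is denoted by $\hat J$.

**The fixed-budget setting.** An FB algorithm takes $B$ as input and makes at most $B$ pulls. Its *rate* on $\nu$ is
$$\liminf_{B\to\infty}\frac1B\ln\frac1{\mathbb P_\nu(\hat J\ne i^*)}.$$
A rate of $1/h$ means that a budget of $(h+o(1))\ln(1/\delta)$ gives error at most $\delta$.

**The fixed-confidence setting.** An FC algorithm $\mathcal A(\delta)$ stops at a random time $\tau$. Following Balagopalan et al. (2026), we call it *strong*, with constants $A=A(\nu)>0$ and $C=C(\nu)\ge0$, if for all $\nu$ in the model and all $\delta\in(0,1)$,
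$$\mathbb P_\nu(\tau<\infty,\ \hat J\ne i^*)\le\delta,\qquad \mathbb P_\nu(\tau>T^*_\delta)\le\delta,\qquad T^*_\delta=A\ln(1/\delta)+C.$$
A run *fails* if it outputs a wrong arm or requests more than $T^*_\delta$ rewards. This has probability at most $2\delta$.

## 3 The Exact Conversion from Fixed Confidence to Fixed Budget

**Definition 3.1 (Attainable profile).** A *profile* is a nonincreasing function $E:(0,\infty)\to[0,\infty)$. It is *attainable with $K$ arms* if, for every $K$-armed model class and every strong FC algorithm for that class, some FB algorithm has rate at least $E(A(\nu))$ on every instance $\nu$ of the class. The *staircase area* of $E$ is
$$S_K(E)=\sup_{0=a_0<a_1\le\dots\le a_K}\ \sum_{k=1}^K(a_k-a_{k-1})E(a_k).$$

Equivalently, $S_K(E)$ is the supremum of the area of a union of $K$ rectangles $[0,a]\times[0,E(a)]$.

**Theorem 3.2 (Staircase theorem).** *A profile $E$ is attainable with $K$ arms if and only if $S_K(E)\le1$.*

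Sufficiency uses a black-box reduction that does not know the model. Necessity holds against all FB algorithms, already on models with $K+1$ instances and two possible rewards per arm.

Say that a conversion has *overhead* $c$ if it guarantees the rate $1/(cA)$.

**Corollary 3.3 (Optimal overheads).**

1. *With no knowledge of $A$, the least overhead is $K$.*
2. *If $A\in[A_0,\kappa A_0]$ is known, the least overhead is $K-(K-1)\kappa^{-1/(K-1)}$. This tends to $1+\ln\kappa$ as $K\to\infty$.*
3. *A profile is attainable for every $K$ if and only if $\int_0^\infty E\le1$. In particular, on instances with $A\ge1$, the rate $1/(2A\ln^2(eA))$ is attainable for every $K$, while no positive multiple of $1/(A\ln(eA))$ is.*

**Warm up: where the staircase comes from.** The following picture is only motivation. Suppose that buying $D$ real rewards for each reward consumed by $\mathcal A$ raised its failure probability to the power $D$. Run $\mathcal A$ with $\ln(1/\delta)=L$, and let $Lu_i(a)$ count its pulls of arm $i$ in the first $aL$ steps.

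An instance with $A=a$ is decided by about that time. To give it rate $E(a)$ we need $D=BE(a)/L$, which means $BE(a)u_i(a)$ real rewards from arm $i$. Rewards bought for one value of $a$ remain available for later ones, so arm $i$ costs only the maximum over $a$. Each arm contributes one maximizing point, and hence one step.

Independent copies of $\mathcal A$ do not realize this picture. They may request different arms, and a vote among them loses half of the exponent. We resolve both problems with overlapping subsamples.

**Rich families.** Fix integers $R,s,n$ and $\varepsilon\in(0,1)$, and put $\theta=(1+\varepsilon)s/n$. A *script* is a tuple $\pi=(P_1,\dots,P_R)$ of disjoint $s$-element subsets of $[n]$. It tells one copy of $\mathcal A$ which parts of the data to read in each of $R$ rounds.

**Definition 3.4.** A script is *fair* for a probability measure $u$ on $[n]$ if $u(P_r)\le\theta$ for all $r$. A family of scripts is *$d$-rich* if, for any $d$ probability measures on $[n]$, it contains a script that is fair for all of them.

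Lemma F.1 constructs rich families of size $O(n)$. The key property is that richness survives disagreement.

**Lemma 3.5.** *If a $dt$-rich family is split into at most $t$ groups, then one group is $d$-rich.*

*Proof.* Otherwise each group has $d$ measures for which none of its scripts is simultaneously fair. These at most $dt$ measures contradict the richness of the family. ∎

**The StairFB algorithm.** A *batch* of arm $i$ consists of $nb$ fresh rewards, divided into $n$ *blocks* of size $b$. In each round, every surviving copy receives a *portion* of $s$ blocks from one common batch. Batches are reused subject to the quota
$$q(r)=\left\lceil\frac{m}{N\,E(r/m)}\right\rceil,\tag{1}$$
where $N$ and $m$ are integer parameters, and $q(r)=\infty$ if $E(r/m)=0$.

> **Algorithm 1: StairFB**
>
> **Input:** FC algorithm $\mathcal A$, profile $E$, budget $B$, integer $N\ge2$.
>
> Set $m=N^2$, $R=N^3$ and $\varepsilon=1/N$. Take $s$, $n=c_0$ and an $R(2K)^R$-rich family $\Pi$ from Lemma F.1. Set $b=\lfloor B/((N+K)n)\rfloor$ and $\ln(1/\delta)=N(N-1)sb$.
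>
> Start one copy of $\mathcal A(\delta)$ for each $\pi\in\Pi$, with independent seeds and an empty reward queue for each arm. Set $\mathcal S=\Pi$.
>
> **For** $r=1,\dots,R$:
>
> 1. Advance each copy in $\mathcal S$ until it stops or requests an arm whose queue is empty.
> 2. Split $\mathcal S$ by the $2K$ outcomes "stops with arm $j$" and "requests arm $i$". Replace $\mathcal S$ by an $R(2K)^{R-r}$-rich group.
> 3. If this group stops with arm $j$, **output** $j$ and halt.
> 4. Otherwise it requests an arm $i$. Use the oldest batch of arm $i$ that has been used fewer than $q(r)$ times. If there is none, buy a new batch and use it.
> 5. For each $\pi\in\mathcal S$, append the blocks $P_r$ of this batch to that copy's queue for arm $i$.
>
> **Output** an arbitrary arm.

**Theorem 3.6 (Guarantee of StairFB).** *There is a constant $c_N$, depending only on $N$ and $K$, with the following property. If $S_K(E)\le1$ and $B\ge c_N$, then StairFB makes at most $B$ pulls. On every instance with $N\ge\max\{A,(K+1+C)/A\}$,*
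$$\mathbb P(\hat J\ne i^*)\le c_N\exp\left(-\Big(1-\frac{K+2+E(A)}{N}\Big)BE(A)\right).$$

For large $B$, choose the largest $N\le B$ with $c_N\le B$. This choice does not depend on the instance, and $N\to\infty$ with $B$. This proves sufficiency in Theorem 3.2.

**An efficient version.** The constant $c_N$ and the number of copies are enormous. For common reward families, one copy suffices. *ReplayFB* uses batches of $b=\lfloor B/(N+K)\rfloor$ rewards. It runs a single copy with $\ln(1/\delta)=(1-1/N)mb$ for $R=m^2$ rounds, under the same quota (1). Each portion consists of $b$ rewards generated afresh from the chosen batch:

- For rewards in a finite set $\mathcal Y$, shuffle the batch uniformly.
- For Gaussian rewards with known variance $\sigma_i^2$, add $\mathcal N(0,\sigma_i^2/(mb^2))$ noise to the batch average. Then draw $b$ i.i.d. Gaussians of variance $\sigma_i^2$, conditioned to have this average.

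**Theorem 3.7 (Guarantee of ReplayFB).** *Let $S_K(E)\le1$, $N\ge3$ and $B\ge N+K$. Put $\Gamma=(B+1)^{|\mathcal Y|}$ in the finite case and $\Gamma=7(mB)^{3/2}$ in the Gaussian case. ReplayFB makes at most $B$ pulls. If $m\ge\max\{A,\ N(K+1+C)/A,\ 2N^2E(A)\}$, then*
$$\mathbb P(\hat J\ne i^*)\le3\,\Gamma^{N+K}\exp\left(-(N-2)\Big\lfloor\frac B{N+K}\Big\rfloor E(A)\right).$$

With $N=\lceil\sqrt B\rceil$ and $m=B^2$, ReplayFB simulates polynomially many steps of $\mathcal A$. Its error is then at most $\exp(-BE(A)+O(\sqrt B\ln B))$.

## 4 Amplifying Weak Algorithms Without Loss

A majority vote among $k$ runs errs when half of them do. It therefore turns a small error probability $p$ into roughly $(4p)^{k/2}$. Rich families recover the missing half of the exponent.

**Theorem 4.1 (Lossless amplification).** *For all $K\ge2$ and $\eta\in(0,1)$ there is a constant $c=c(K,\eta)$ with the following property. Let $\mathcal A$ be any algorithm that outputs an arm after at most $f$ pulls, where $f\ge c$. Let $p(\nu)$ be its error probability. For every $B\ge cf$, there is an algorithm with budget $B$ such that, on every instance $\nu$,*
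$$\mathbb P_\nu(\hat J\ne i^*)\le\big(c\,p(\nu)\big)^{(1-\eta)B/f}.$$

The factor $1-\eta$ cannot be replaced by a number above one, and some lower bound on $f$ is necessary (Appendix D).

A *weak* FC algorithm has its two guarantees at a single level $\delta_0$, with sample complexity $f$. If $f$ is known, truncation at $f$ gives $p\le2\delta_0$. Theorem 4.1 then yields a strong algorithm with
$$A=(1+o(1))\frac f{\ln(1/\delta_0)}\qquad(\delta_0\to0,\ f\to\infty,\ K\text{ fixed}).$$
The FCW2S procedure of Balagopalan et al. (2026) has leading constant $4$, although it does not need to know $f$.

**Corollary 4.2.** *For an arbitrary model class, let $p^*_B$ be the minimax error probability at budget $B$. Then $\lim_{B\to\infty}B^{-1}\ln(1/p^*_B)$ exists in $[0,\infty]$.*

*Proof.* For every $f\ge c$, Theorem 4.1 bounds the limit inferior from below by $(1-\eta)f^{-1}\ln(1/(cp^*_f))$. Let $f\to\infty$ along a sequence attaining the limit superior, and then let $\eta\to0$. ∎

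## 5 Applications

Theorem 3.2 applies to every strong FC algorithm, including those that Balagopalan et al. (2026) use for linear, unimodal and unknown-variance bandits. In each case it gives exponential decay at rate $1/(2A\ln^2(eA))$ when $A\ge1$. For their first application we also have a converse.

**Known heterogeneous noise.** Consider Gaussian arms with known variances $\sigma_i^2$ and gaps $\Delta_i\le1$. Put
$$H=\frac{\sigma_{i^*}^2}{\min_{i\ne i^*}\Delta_i^2}+\sum_{i\ne i^*}\frac{\sigma_i^2}{\Delta_i^2}.$$
Their algorithm PE-KHN is strong with $A=c_1H$ for a numerical constant $c_1$ (their Theorem 5.1 and Appendix F).

**Proposition 5.1.** *If $S_K(E)\le1$, then for every choice of variances some FB algorithm has rate at least $E(H)/c_1$ on all instances. Conversely, if for every choice of variances some FB algorithm has rate at least $E(H)$ on all instances, then $S_{K-1}(E)\le2$ and $S_K(E)\le4$.*

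In particular, the best rate of the form $1/(cH)$ has $c=\Theta(K)$. With equal variances, $c=O(\ln K)$ suffices (Audibert et al., 2010). Unequal variances thus raise the price of a fixed budget from logarithmic to linear in the number of arms.

## 6 Conclusion

We have characterized the fixed-budget rates implied by a strong fixed-confidence guarantee, for each number of arms and without distributional assumptions. Two questions remain open. The first is whether the staircase can be attained efficiently for arbitrary rewards. The second is whether amplification remains lossless when the sample complexity of the weak algorithm is unknown.

# Appendix

## A Related Work

The closest work is Balagopalan et al. (2026). It supplies the notions of strong and weak algorithms, and it notes that its reduction does not share samples between runs. It proves no lower bound for conversions. Wang et al. (2021) give a reduction when the FC sample complexity is known. A logarithmic price for an unknown running time goes back to Luby et al. (1993).

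Carpentier and Locatelli (2016) show that unstructured FB can cost a factor $\ln K$ more than FC. Degenne (2023) compares FB algorithms with the best static allocation in exponential families. He shows that the loss is at most $K$, and that $K$ is attained in a positivity task. Corollary 3.3(1) is the analogue for conversions. Goldberger (2026) proves further limitations relative to static allocations. Our lower bounds perturb one arm at a time, following Carpentier and Locatelli and Degenne.

Komiyama et al. (2022) characterize minimax FB rates for Bernoulli and Gaussian arms by an optimization over allocation rules. Their delayed optimal tracking stores batch statistics for later use, as ReplayFB does. It does not take an FC algorithm as input.

Overlapping subsamples have been used to sharpen PAC learners (Hanneke, 2016) and median-of-means estimators (Minsker, 2023). Our rich families give a fractional counterpart of a theorem of Alon et al. (1986): if the $s$-subsets of a set of size $ks+(t-1)(k-1)$ receive $t$ colors, then some color contains $k$ disjoint sets. Richness is designed so that this step can be repeated after each adaptive request.

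## B Analysis of StairFB and ReplayFB

We draw $R$ batches of every arm in advance, and purchases reveal them in order.

### B.1 The budget

**Lemma B.1.** *If $S_K(E)\le1$, the quota rule (1) buys at most $N+K$ batches, for any sequence of requests.*

*Proof.* Consider the arms with at least two batches. Let arm $i$ have $j_i$ batches, the last bought in round $r_i$. Relabel these arms so that $r_1<\dots<r_\ell$.

Let $mu_i$ be the number of rounds before $r_i$ that served arm $i$, and put $a_i=r_i/m$. At round $r_i$, every earlier batch of arm $i$ had reached its quota. Hence $(j_i-1)q(r_i)\le mu_i$, which gives $j_i-1\le Nu_iE(a_i)$.

Each round serves one arm, so $u_1+\dots+u_i\le a_i$. Write $E_i=E(a_i)$, $E_{\ell+1}=0$ and $a_0=0$. Summation by parts gives
$$\sum_iu_iE_i=\sum_i(u_1+\dots+u_i)(E_i-E_{i+1})\le\sum_ia_i(E_i-E_{i+1})=\sum_i(a_i-a_{i-1})E_i\le1.$$
Thus at most $N$ batches are bought beyond the first batch of each arm. ∎

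This proves the budget claims in Theorems 3.6 and 3.7.

### B.2 A rich family rarely fails

A *schedule* $h$ is a list of fewer than $R$ requested arms. There are at most $K^R$ schedules. A schedule determines the batch used in each of its rounds. Together with a script $\pi$, it therefore determines the blocks in the queues of copy $\pi$.

**Lemma B.2.** *Fix a schedule that uses each batch at most $q\ge1$ times. For each $\pi\in\Pi$, let $F_\pi$ be an event of probability at most $\beta$, determined by the seed and the blocks of copy $\pi$. Then*
$$\mathbb P\big(\{\pi:F_\pi\text{ occurs}\}\text{ is }R\text{-rich}\big)\le2^{|\Pi|}\beta^{1/(q\theta)}.$$

*Proof.* Fix an $R$-rich family $\mathcal G\subseteq\Pi$, and let $y$ be a probability measure on $[R]\times[n]$. Apply richness to the normalized nonzero rows of $y$. This gives a script in $\mathcal G$ with $\sum_ry(\{r\}\times P_r)\le\theta$. By the minimax theorem, there is a probability vector $\lambda$ on $\mathcal G$ with
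$$\sum_{\pi:\,a\in P_r}\lambda_\pi\le\theta\qquad\text{for all }r\in[R],\ a\in[n].$$
In particular $\lambda_\pi\le\theta$ for every $\pi$.

Give $F_\pi$ the weight $\alpha_\pi=\lambda_\pi/(q\theta)$. Each batch is used in at most $q$ rounds, so the events depending on any one block have total weight at most one. The same holds for each seed, since it belongs to a single copy. Lemma F.2 gives
$$\mathbb P\Big(\bigcap_{\pi\in\mathcal G}F_\pi\Big)\le\beta^{\sum_\pi\alpha_\pi}=\beta^{1/(q\theta)}.$$
A union bound over $\mathcal G$ finishes the proof. ∎

### B.3 Proof of Theorem 3.6

We may assume $E(A)>0$. Put $r^*=\lfloor AN^2\rfloor$ and $q=\lceil N/E(A)\rceil$. Then $1\le r^*\le R$, and $q(r)\le q$ for all $r\le r^*$. Step 2 is always possible by Lemma 3.5, and every retained group is $R$-rich.

For a fixed schedule $h$ and script $\pi$, let $F_{h,\pi}$ be the event that copy $\pi$ fails when advanced as far as the corresponding queues allow. These queues contain distinct blocks, because the sets $P_r$ are disjoint. Extending the queues with fresh rewards gives a genuine run of $\mathcal A(\delta)$. Hence $\mathbb P(F_{h,\pi})\le2\delta$.

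A surviving copy receives a portion of an arm only when its queue for that arm is empty. A copy that requests an arm in round $r$ has therefore consumed all but at most $K-1$ of its $r-1$ portions. In round $r^*$, it has consumed at least
$$(r^*-K)sb\ge(AN^2-K-1)sb\ge AN(N-1)sb+C=T^*_\delta$$
rewards, where we used $AN\ge K+1+C$ and $b\ge1$. It is requesting one more, so it has failed.

Suppose that StairFB errs. Then either the retained group stops with a wrong arm in some round $r\le r^*$, or the retained group in round $r^*$ requests an arm. In both cases, some schedule $h$ of length less than $r^*$ has an $R$-rich family of failing copies. Lemma B.2 and a union bound over schedules give
$$\mathbb P(\hat J\ne i^*)\le K^R2^{|\Pi|}(2\delta)^{1/(q\theta)}.$$

We have $1/(q\theta)\le n$, $nb\ge B/(N+K)-n$ and $1\le q\le N/E(A)+1$. Therefore
$$\frac{\ln(1/\delta)}{q\theta}=\frac{N-1}{N+1}\cdot\frac Nq\cdot Nnb\ \ge\ \frac{N-1}{N+1}\cdot\frac N{N+E(A)}\cdot\frac N{N+K}\,BE(A)-N^2n.$$
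The product of the three fractions on the right is at least $1-(K+2+E(A))/N$. The theorem follows with
$$c_N=\max\{(N+K)n,\ K^R2^{|\Pi|+n}e^{N^2n}\}.\qquad∎$$

### B.4 Proof of Theorem 3.7

Assume $E(A)>0$. Put $r^*=\lfloor Am\rfloor\le R$, $q=\lceil m/(NE(A))\rceil$ and $x=(N-2)bE(A)$. The conditions on $m$ give $(r^*-K)b\ge T^*_\delta$ and
$$(q+1)x\le(1-2/N)mb+2NbE(A)\le\ln(1/\delta).\tag{2}$$
As in B.3, an error implies the event $F$ that the copy has failed by round $r^*$.

For a batch of arm $i$, let $W\ge1$ be the supremum of the density of a generated portion with respect to $\nu_i^{\otimes b}$. We claim that $\mathbb E\min\{W,e^x\}\le\Gamma$.

*Finite case.* A shuffle has the law $\nu_i^{\otimes b}$ conditioned on the histogram of the batch. Thus $W$ is the reciprocal of that histogram's probability. Its expectation is at most the number of histograms, which is at most $\Gamma$.

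*Gaussian case.* Let $\gamma=1/(mb)$, and let $z\sim\mathcal N(0,1)$ be the standardized batch average. The density in question is that of $\mathcal N(z,\gamma)$ with respect to $\mathcal N(0,1)$. Its supremum is $W=\gamma^{-1/2}\exp(z^2/(2(1-\gamma)))$. Since $\mathbb P(z^2/2>v)\le2e^{-v}$, and $\gamma x\le1$ by (2),
$$\mathbb E\min\{W,e^x\}\le\gamma^{-1/2}\Big(1+\int_0^x2e^{\gamma v}\,dv\Big)\le7\gamma^{-3/2}\le\Gamma.$$

Let $V$ be the product of $W$ over the batches bought before round $r^*$. There are at most $N+K$ of them, and each is fresh when bought. If $V>e^x$, then the product of the truncated values $\min\{W,e^x\}$ is at least $e^x$. Markov's inequality gives $\mathbb P(V>e^x)\le\Gamma^{N+K}e^{-x}$.

Now condition on all the batches drawn in advance. The transcript, consisting of the seed and the portions, then determines both $F$ and $V$. Each batch generates at most $q$ portions. The density of the transcript, relative to one whose portions are fresh rewards, is therefore at most $V^q$. By (2),
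$$\mathbb P(F,\ V\le e^x)\le2\delta e^{qx}\le2e^{-x}.$$
Adding the two bounds proves the theorem. ∎

## C Necessity of the Staircase Condition

**Proof of necessity in Theorem 3.2.** Suppose $S_K(E)>1$, and take a staircase of area greater than one. Delete its steps of zero area, and subdivide a remaining step if needed. Neither operation decreases the area. We obtain $0=a_0<a_1<\dots<a_K$ with all $E(a_k)>0$ and
$$S:=\sum_kw_kE(a_k)>1,\qquad w_k=a_k-a_{k-1}.$$

*The model.* In $\nu^{(0)}$, arm $i$ always pays $-i$, so arm $1$ is best. The instance $\nu^{(k)}$ differs only in arm $k$, which pays a special value with probability $1-e^{-1/w_k}$. Choose this value so that the mean of arm $k$ becomes $0$ if $k\ge2$, and $-K-1$ if $k=1$. Every $\nu^{(k)}$ with $k\ge1$ then has a unique best arm different from arm $1$.

*The FC algorithm.* For $k=1,\dots,K$, pull arm $k$ up to $\lceil w_k\ln(1/\delta)\rceil$ times. If its special value appears, stop and output the best arm of $\nu^{(k)}$. If no special value ever appears, output arm $1$.

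Under $\nu^{(k)}$, the special value is missed with probability at most $\delta$. The algorithm is therefore strong, with $A(\nu^{(k)})=a_k$, $A(\nu^{(0)})=a_K$ and $C=K$.

*The FB lower bound.* Take any FB algorithm and fix its seed. Under $\nu^{(0)}$ its run is deterministic, with $t_k$ pulls of arm $k$. Since $\sum_kt_k\le B$, some $k$ has $t_k\le Bw_kE(a_k)/S$. Under $\nu^{(k)}$, the same run occurs with probability $e^{-t_k/w_k}\ge e^{-BE(a_k)/S}$. Averaging over the seed gives
$$\mathbb P_{\nu^{(0)}}(\hat J=1)\le\sum_{k=1}^Ke^{BE(a_k)/S}\,\mathbb P_{\nu^{(k)}}(\hat J=1).$$
If the algorithm attained $E$, the left side would tend to one and the right side to zero. ∎

**Proof of Corollary 3.3.** For $E(a)=1/(ca)$, a staircase has area $c^{-1}\sum_k(1-a_{k-1}/a_k)$. The supremum is $K/c$, which proves part 1.

For part 2, take $E(a)=1/(c\max\{a,A_0\})$ for $a\le\kappa A_0$, and $E(a)=0$ beyond. Moving every $a_k$ with $k\ge1$ to the nearest point of $[A_0,\kappa A_0]$ does not decrease the area. By the AM–GM inequality,
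$$\sum_{k=1}^K\Big(1-\frac{a_{k-1}}{a_k}\Big)\le K-(K-1)\kappa^{-1/(K-1)}.$$
Equality holds for the geometric sequence from $A_0$ to $\kappa A_0$. For that sequence, the model above has all its constants $A$ in the prescribed interval. If $\kappa=1$, keep only $\nu^{(0)}$ and $\nu^{(1)}$, and pull only arm $1$.

For part 3, staircase areas are lower Riemann sums of a monotone function, so $\sup_KS_K(E)=\int_0^\infty E$. Extend both example profiles as constants on $(0,1]$. The first has integral $\frac12+\frac12=1$, and the second has infinite integral. ∎

## D Lossless Amplification

**Proof of Theorem 4.1.** Choose $N\ge2$ so that
$$\frac N{(N+K)(1+1/N)^3}\ge1-\eta.$$
Put $R=N+K$ and $\varepsilon=1/N$, and take $s$ and $c_0$ from Lemma F.1 with $d=R(2K)^R$. Set $b=\lceil f/(Ns)\rceil$ and $n=\lfloor B/(Rb)\rfloor$.

If $c$ is large enough, then $b\le(1+1/N)f/(Ns)$ and $n\ge\max\{c_0,N\}$. In particular $n\ge B/((1+1/N)Rb)$, so
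$$\frac1\theta=\frac n{(1+1/N)s}\ge(1-\eta)\frac Bf.$$

Run the loop of Algorithm 1 on copies of $\mathcal A$, with a $d$-rich family of size at most $c_0n$ and with quota $1$. It makes at most $Rnb\le B$ pulls. A copy requesting an arm in round $R$ would already have consumed $(R-K)sb\ge f$ rewards, which is impossible. Hence the output is the common answer of an $R$-rich group.

Apply Lemma B.2 to the events that a copy stops with a wrong arm. The error probability is at most
$$K^R2^{c_0n}p(\nu)^{1/\theta}\le\big(c\,p(\nu)\big)^{1/\theta},$$
provided $c\ge(K^R2^{c_0})^{2s}$. This proves the claim when $cp(\nu)\le1$, and otherwise the claim is trivial. ∎

**Sharpness.** Take $\nu^{(0)}$ and $\nu^{(1)}$ from Appendix C. With $f$ pulls, one can have error $0$ on the first and $p=e^{-f/w_1}$ on the second. Any algorithm with budget $B$ and no error on $\nu^{(0)}$ has error at least $p^{B/f}$ on $\nu^{(1)}$. Since $p$ can be arbitrarily small, $1-\eta$ cannot be replaced by a number above one.

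For the condition on $f$, let arm $1$ be Bernoulli with mean $p$ or $1-p$, and let arm $2$ always pay $1/2$. One pull gives error $p$. The optimal minimax rate is the Chernoff information $\frac12\ln\frac1{4p(1-p)}$. So the factor of two is unavoidable when $f=1$.

## E Known Heterogeneous Noise

**Proof of Proposition 5.1.** The profile $a\mapsto E(a/c_1)/c_1$ has the same staircase area as $E$. Applying Theorem 3.2 to PE-KHN gives the first claim.

For the converse, fix $0=a_0<\dots<a_{K-1}$ with $E(a_{K-1})>0$, and put $w_k=a_k-a_{k-1}$. Fix $\rho\in(0,1)$ and a small $g\in(0,1/2)$. Define a base instance $\mu$ by
$$\mu_k=-g^k,\quad\sigma_k^2=\rho w_kg^{2k}\quad(k<K),\qquad\mu_K=0,\quad\sigma_K^2=g^{2K}.$$
For $k<K$, let $\mu^{(k)}$ change the mean of arm $k$ to $+g^k$.

In $\mu^{(k)}$, each arm $i\le k$ contributes at most $\rho w_i$ to $H$. The remaining arms together contribute at most $g^2(a_{K-1}+1)$. Thus $H(\mu^{(k)})\le a_k$ for small $g$. Likewise $H(\mu)=\rho a_{K-1}+g^2\le a_{K-1}$, so $\mathbb P_\mu(\hat J=K)\to1$.

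The divergence between $\mu$ and $\mu^{(k)}$ is $2/(\rho w_k)$ per pull of arm $k$. Let $t_k$ count these pulls. The data-processing inequality gives
$$\frac{2\,\mathbb E_\mu t_k}{\rho w_k}\ge\mathbb P_\mu(\hat J=K)\ln\frac1{\mathbb P_{\mu^{(k)}}(\hat J=K)}-\ln2\ge(1-o(1))BE(a_k).$$
Since $\sum_kt_k\le B$, we obtain $\rho\sum_kw_kE(a_k)\le2$. Letting $\rho\to1$ gives $S_{K-1}(E)\le2$. Finally, $S_K\le S_{K-1}+S_1\le2S_{K-1}$. ∎

## F Lemmata

**Lemma F.1 (Small rich families).** *For all integers $d,R\ge1$ and $\varepsilon\in(0,1)$, there are integers $s$ and $c_0$ such that, for every $n\ge c_0$, some family of at most $c_0n$ scripts is $d$-rich.*

*Proof.* Fix $d$ probability measures on $[n]$, and put $D=4d/\varepsilon$. Call a position *heavy* if one of the measures gives it mass greater than $D/n$. At most $\varepsilon n/4$ positions are heavy.

Draw $Rs$ positions independently and uniformly, in $R$ groups of $s$. With probability at least $2^{-Rs}$, none is heavy. Condition on this event. For each of the $d$ measures $u$, the values $nu(a)$ at the drawn positions are independent and lie in $[0,D]$. Their mean is at most $1/(1-\varepsilon/4)\le1+\varepsilon/2$.

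By Hoeffding's inequality, a given group has $u$-mass greater than $\theta$ with probability at most $\exp(-s\varepsilon^2/(2D^2))$. Choose $s$ to make this at most $1/(4dR)$. If $n\ge4(Rs)^2$, a repeated position has probability at most $1/4$. It follows that a fraction at least $\zeta=2^{-Rs-1}$ of all scripts is fair for all $d$ measures. Neither $s$ nor $\zeta$ depends on $n$.

Identify scripts with their indicator vectors in $\mathbb R^{Rn}$. The scripts that are fair for $d$ given measures are cut out by $dR$ halfspaces. We use two results of Blumer et al. (1989):

- Intersections of $k$ halfspaces in $\mathbb R^v$ have VC dimension $O(vk\ln(3k))$.
- If a class of subsets of a finite set has VC dimension $v'$, then some set of size $O((v'/\zeta)\ln(2/\zeta))$ meets every member of density at least $\zeta$.

Together they give a family of $O(n)$ scripts that contains a fair script for every choice of $d$ measures. The implied constant depends only on $d$, $R$ and $\varepsilon$. ∎

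**Lemma F.2 (Finner, 1992).** *Let $X_1,\dots,X_v$ be independent. Let each of finitely many events $F_\pi$ be determined by the variables $(X_a)_{a\in I_\pi}$. If the weights $\alpha_\pi\ge0$ satisfy $\sum_{\pi:\,a\in I_\pi}\alpha_\pi\le1$ for every $a$, then*
$$\mathbb P\Big(\bigcap_\pi F_\pi\Big)\le\prod_\pi\mathbb P(F_\pi)^{\alpha_\pi}.$$
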